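# A Logarithmic Price of Best-of-Both-Worlds Guarantees for the $m$-Set Semi-Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the stochastic regret of a Best-of-Both-Worlds policy can be reduced in $m$-set semi-bandits with $d$ base-arms. Chen et al. (2026) showed that Follow-the-Perturbed-Leader has $O(\sqrt{mdT})$ adversarial regret and $O(\sum_i\log T/\Delta_i)$ stochastic regret, with arbitrary dependence between base-arms. We compare such guarantees with $c(\mathcal D)\log T$, the best regret of a consistent policy on the joint loss distribution $\mathcal D$. For every $m\ge2$ we construct instances on which any policy with $o(T)$ adversarial pseudo-regret loses a factor $(\frac12-o(1))\log(d-m)$ against this benchmark. We also give one policy with $O(\sqrt{mdT})$ adversarial regret that loses at most a factor $(1+o(1))\log(d-m)$ on every instance. The same policy attains $c(\mathcal D)$ exactly when $m=1$ or the base-arms are independent.

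## 1 Introduction

In the $m$-set semi-bandit problem, a learner repeatedly chooses $m$ of $d$ base-arms, observes their losses and pays their sum. Its pseudo-regret $\mathcal R(T)$ compares its expected loss over $T$ rounds with that of the best fixed choice. The case $m=1$ is the multi-armed bandit (MAB) problem.

In the stochastic setting, the loss vectors are i.i.d. from a distribution $\mathcal D$ on $[0,1]^d$. For independent base-arms, the optimal coefficient of $\log T$ is a sum with one term per suboptimal base-arm (Anantharam et al., 1987; Burnetas and Katehakis, 1996). When $m\ge2$, the learner also sees how base-arms move together, and this can reduce the regret (Degenne and Perchet, 2016; Perrault et al., 2020). The optimal coefficient $c(\mathcal D)$ is then the value of a program of the kind introduced by Graves and Lai (1997).

A Best-of-Both-Worlds (BOBW) policy must in addition withstand adversarial losses (Bubeck and Slivkins, 2012). For $m$-sets, such policies were obtained by regularization (Zimmert et al., 2019; Tsuchiya et al., 2023). Following a near-optimal result of Zhan et al. (2025), Chen et al. (2026) proved that Follow-the-Perturbed-Leader (FTPL) has adversarial regret $O(\sqrt{mdT})$ and stochastic regret $O(\sum_i\log T/\Delta_i+m^3d/\min_i\Delta_i)$. Chen and Honda (2026) extended this to matroids.

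All these stochastic bounds depend on $\mathcal D$ only through its marginals, and they can exceed $c(\mathcal D)\log T$ by a factor of order $d-m$. We ask how much of this factor a BOBW policy can recover.

**Contribution of This Paper and Closely Related Work.** Let $N=d-m$. We show that a BOBW policy can come within a factor $O(\log N)$ of $c(\mathcal D)$, and that for $m\ge2$ no policy can do better in order.

The lower bound uses an instance in which all suboptimal base-arms have gap $\Delta$. On it, the coefficient of $\log T$ behaves as follows when $\Delta\to0$ and then $N\to\infty$.

| Requirement or bound | Coefficient of $\log T$ |
|---|---|
| Best consistent policy | $(1+o(1))/(2\Delta)$ |
| Best policy with $o(T)$, or with $O(\sqrt{mdT})$, adversarial regret | $(1+o(1))\log N/(4\Delta)$ |
| Bound of Chen et al. (2026) | $O(N/\Delta)$ |

In this instance, one sample is informative about all $N$ suboptimal base-arms. A policy for the stochastic setting can pool its evidence over the whole horizon, so a union bound over $N$ hypotheses costs only an additive term. A BOBW policy must renew its evidence whenever time doubles, and it pays for the union bound each time.

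The closest lower bounds we know are those of Auer and Chiang (2016) for MAB and Lee et al. (2021) for linear bandits. They show that high-probability adversarial guarantees force stochastic regret of roughly $\log^2T$. We borrow their idea of changing the losses within geometrically growing windows. Our assumption is only a sublinear pseudo-regret bound, under which $O(\log T)$ regret remains possible, and the price appears in the coefficient.

On the positive side, Lee et al. (2021) reach the optimal coefficient for linear bandits up to a factor that grows with $T$. For MAB, Zimmert and Seldin (2021) and Ito et al. (2022) come within a factor of about two of the lower bound for small gaps. Our bound has the exact constant for MAB and for independent base-arms.

Our policy uses several known ideas:

- tests of a candidate action by unbiased estimates, with negative regret kept as credit (Bubeck and Slivkins, 2012; Auer and Chiang, 2016);
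- exploration according to an estimated optimal allocation (Combes et al., 2017);
- dual forms of information constraints (Honda and Takemura, 2010; Van Parys and Golrezaei, 2024);
- proportional betting (Kelly, 1956).

The new step is a rule under which $r$ bettors who must share one stake lose only a factor $(1+o(1))\log r$ in growth rate. The policy serves to locate the statistical limit. It is not computationally efficient, and its $o(\log T)$ term is not uniform in $\mathcal D$.

## 2 Problem Setup

Let $1\le m<d$, and let $\mathcal A$ be the family of $m$-subsets of $[d]$, identified with their indicator vectors. In round $t$, the environment fixes $\ell_t\in[0,1]^d$, and the learner plays $a_t\in\mathcal A$ and observes $(\ell_{t,i})_{i\in a_t}$. Policies do not know the horizon. The pseudo-regret is
$$\mathcal R(T)=\max_{a'\in\mathcal A}\mathbb E\sum_{t=1}^T\langle\ell_t,a_t-a'\rangle .$$

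As in Chen et al. (2026), an adversary may use past actions and losses. It may also randomize, which does not change the worst case. It is *oblivious* if it ignores the actions. We call a policy

- *robust* if the supremum of $\mathcal R(T)$ over all adversaries is $o(T)$;
- *consistent* if $\mathcal R(T)=o(T^\epsilon)$ for every $\epsilon>0$ in every i.i.d. environment.

An *instance* is a distribution $\mathcal D$ on $[0,1]^d$ with a unique optimal action $a^*$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $N=d-m$ | Number of suboptimal base-arms |
| $\mu$, $\ \mu^*=\max_{j\in a^*}\mu_j$ | Mean loss vector and its $m$-th smallest entry |
| $\Delta_i=\mu_i-\mu^*$, $\ \Delta_a=\langle\mu,a-a^*\rangle$ | Gaps of a base-arm and of an action |
| $\mathcal D_i$, $\ \mathcal D_a$ | Marginals on base-arm $i$ and on action $a$ |
| $\mathrm{Ein}(z)=\int_0^1(1-e^{-\theta z})\,d\theta/\theta$ | Entire exponential integral |

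### 2.1 Optimal Coefficient

For an allocation $\nu=(\nu_a)_{a\ne a^*}\ge0$, a base-arm $i\notin a^*$ and a nonempty set $G\subset[d]\setminus a^*$, define
$$I_i(\nu)=\inf\Big\{\sum_{a\ne a^*}\nu_a\mathrm{KL}(\mathcal D_a\|Q_a):\ Q_{a^*}=\mathcal D_{a^*},\ \mathbb E_Q\ell_i\le\mu^*\Big\},$$
$$c_G(\mathcal D)=\inf\Big\{\sum_{a\ne a^*}\nu_a\Delta_a:\ I_i(\nu)\ge1\text{ for all }i\in G\Big\}.$$
Here $Q$ ranges over distributions on $[0,1]^d$, and $0\cdot\infty=0$. We put $c(\mathcal D)=c_{[d]\setminus a^*}(\mathcal D)$.

Let $K_i$ be the infimum of $\mathrm{KL}(\mathcal D_i\|Q')$ over laws $Q'$ on $[0,1]$ with mean at most $\mu^*$. Replacing the worst base-arm of $a^*$ by $i$ gives an action with gap $\Delta_i$. Data processing and Pinsker's inequality therefore give
$$c_{\{i\}}(\mathcal D)\le\Delta_i/K_i\le1/(2\Delta_i).\tag{1}$$

### 2.2 Certificates and Plans

Fix a candidate $\hat a\in\mathcal A$ and a probability vector $p$ on $\mathcal A$. A *certificate* for $i\notin\hat a$ consists of

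- a number $\lambda_i>0$,
- a continuous function $g_i$ of the losses in $\hat a$,
- for each $a\in\mathcal A$, a continuous function $z_{i,a}>-1$ of the losses in $a$,

such that
$$\sum_ap_az_{i,a}(\ell)\le\lambda_i\big(\ell_i-g_i(\ell)\big)\qquad\text{for all }\ell\in[0,1]^d.\tag{2}$$
This condition is pointwise, so it can be used against an adversary. Under an instance we write $Z_i=z_{i,a}(\ell)$, where $a\sim p$ and $\ell\sim\mathcal D$ are independent.

**Lemma 1.** *Let $c>c_G(\mathcal D)$. There are a probability vector $p$ and a number $\rho>0$ with $\sum_ap_a\Delta_a/\rho<c$, and certificates for all $i\in G$ with candidate $a^*$, such that $\mathbb E\log(1+Z_i)>\rho$ and $\mathbb Eg_i>\mu^*$.*

The proof is in Appendix B.

Set $\Gamma_1=1$ and $\varphi_1(z)=\log(1+z)$. For $r\ge2$, set $\varphi_r=\mathrm{Ein}$ and
$$\kappa_r=\log r+2\log\log(8r)+3,\qquad\omega_r=\frac{4\kappa_r}{e^{\kappa_r}-1},\qquad\Gamma_r=\frac{\kappa_r}{1-r\omega_r}.$$
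Since $\kappa_r\le3\log(8r)$ and $e^{\kappa_r}-1\ge19r\log^2(8r)$, we have $r\omega_r\le1/\log(8r)$. Hence $\Gamma_r=\log r+2\log\log r+O(1)$.

A *plan* $P$ consists of a candidate $\hat a$ and a partition of $[d]\setminus\hat a$ into groups. Each group $G$ has a probability vector $p_G$, a number $\rho_G>0$, and a certificate with respect to $p_G$ for each of its members. The *margins* of $P$ under $\mathcal D$ are the numbers
$$\mathbb E\varphi_{|G|}(Z_i)-\rho_G\quad\text{and}\quad\mathbb Eg_i-\mu_j\qquad(i\in G,\ j\in\hat a),$$
and its *cost* is
$$\mathrm{cost}(P)=\sum_G\frac{\Gamma_{|G|}}{\rho_G}\sum_ap_{G,a}\langle\mu,a-\hat a\rangle .$$

A plan is *good* if all its margins are positive. Since $\varphi_r(z)\le z$, a good plan has $\mathbb EZ_i>0$. Then (2) gives $\mu_i>\mathbb Eg_i>\mu_j$ for all $i\notin\hat a$ and $j\in\hat a$, so $\hat a=a^*$.

With the supremum norm on functions, the plans form a separable metric space. We fix a dense sequence $P_1,P_2,\dots$ in it. Margins and cost are continuous in the plan for every $\mathcal D$.

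### 2.3 FTPL with Betting Phases

We use FTPL as a subroutine, with shape-2 Pareto perturbations, geometric resampling and learning rate $1/\sqrt t$. We need two results of Chen et al. (2026):

- **(F1)** Its pseudo-regret is $O(\sqrt{mdT})$ against every adversary.
- **(F2)** On every instance, its pseudo-regret is at most $C_{\mathcal D}(1+\log T)$ for some constant $C_{\mathcal D}$.

The policy of Zimmert et al. (2019, Theorem 3) also has both properties and could be used instead.

A betting phase plays the candidate in most rounds. It keeps a wealth $x_i$ for each excluded base-arm and tries to multiply a *credit* $X\ge1$ by $e^k$.

> **Algorithm 1: Betting phase $\mathrm{Bet}(P,X,k)$**
>
> 1. Set $x_i=\max\{\lambda_iX,2d\}$ and $M_{ij}=0$ for $i\notin\hat a$, $j\in\hat a$. Set the *stake* $s_G=x_i$ if $G=\{i\}$, and $s_G=\frac12\min_{i\in G}x_i$ otherwise.
> 2. In each round, select at most one group, choosing $G$ with probability $1/s_G$.
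>    - If no group is selected, play $\hat a$ and add $g_i(\ell_t)-\ell_{t,j}$ to each $M_{ij}$.
>    - If $G$ is selected (a *test* of $G$), play $a\sim p_G$ and set $x_i\leftarrow\max\{x_i+s_Gz_{i,a}(\ell_t),2d\}$ for $i\in G$. If $G=\{i\}$, set $s_G\leftarrow x_i$. Otherwise draw $\zeta\sim\mathrm{Exp}(1)$ and set $s_G\leftarrow\min\{s_Ge^{\zeta\rho_G/\kappa_{|G|}},\ \frac12\min_{i\in G}x_i\}$.
> 3. After each round, stop with *success* if $x_i\ge\lambda_ie^kX$ for all $i$. Otherwise stop with *failure* if $k^6$ tests have been made or some $M_{ij}<-k$.

We always have $d\le s_G\le\min_{i\in G}x_i$. Thus the selection probabilities sum to at most one, and $x_i+s_Gz_{i,a}>0$.

A *sweep* plays every action once. It gives bounded unbiased estimates of the margins and cost of any plan. For each plan we fix a number $B(P)\ge\max\{3,|\mathcal A|\}\ge d$, depending only on $P$, that bounds

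- $\lambda_i$, $1/\lambda_i$, $|z_{i,a}|$, $|g_i|+1$ and $\sum_G\Gamma_{|G|}/\rho_G$;
- the absolute values of the one-sweep estimates;
- the constant $C(P)$ of Lemma 7 below.

> **Algorithm 2: FTPL with betting phases**
>
> For epochs $k=k_0,k_0+1,\dots$, where $k_0=\lceil e^{|\mathcal A|}\rceil$:
>
> 1. While the current round is less than $k^{16}$, follow FTPL. A single copy is used throughout, and it sees only its own rounds. Epoch $k$ *starts* after this step.
> 2. Make $\lceil\sqrt k\rceil$ sweeps and average their estimates.
> 3. Among $P_1,\dots,P_k$, keep the plans with $B(P)\le\log k$ whose estimated margins are all at least $2/\log k$. If none remains, end the epoch. Otherwise choose a remaining plan $P$ of least estimated cost, with candidate $\hat a_k$.
> 4. If epoch $k-1$ had a successful phase with the same candidate, set $X_k=e^{k-1}X_{k-1}$. Otherwise set $X_k=1$. Run $\mathrm{Bet}(P,X_k,k)$.

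## 3 Regret Bounds

The first theorem confirms that $c(\mathcal D)$ is the right benchmark. Its lower bound for consistent policies is the argument of Graves and Lai (1997).

**Theorem 2.** *Let $\mathcal D$ be an instance.*

1. *Every consistent policy and every robust policy satisfies $\liminf_T\mathcal R(T)/\log T\ge c(\mathcal D)$.*
2. *For every $c>c(\mathcal D)$, some consistent policy satisfies $\limsup_T\mathcal R(T)/\log T\le c$ on $\mathcal D$.*

The proof is in Appendix C.

Our main lower bound concerns the following instance $\mathcal D^\Delta$, defined for $N\ge2$ and $\Delta\in(0,1/4]$. Let $n=N-1$, and let $\xi$ be uniform on $[0,1]$.

- The $m$ optimal base-arms have constant loss $\frac12-\Delta$.
- One base-arm, the *hub*, has loss $\xi$.
- For $i\in[n]$, the loss of *digit arm* $i$ is the $i$-th binary digit of $\xi$.

**Theorem 3.** *Let $m\ge2$. The following hold on $\mathcal D^\Delta$.*

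1. *For fixed $N$, $c(\mathcal D^\Delta)=(1+o(1))/(2\Delta)$ as $\Delta\to0$.*
2. *For every $\epsilon>0$, all $N\ge N_0(\epsilon)$ and all $\Delta\le\Delta_0(\epsilon,N)$, every robust policy satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge(1-\epsilon)\frac{\log N}{4\Delta}.$$
3. *For all $N$ and $\Delta$, every policy whose worst-case regret against oblivious adversaries is $o(T)$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge\frac{\log(1+n/4)}{71\Delta}.$$

The proof is in Section 4. Parts 2 and 3 apply even to a policy designed with knowledge of $\mathcal D^\Delta$. The next theorem, proved in Section 5, is the matching upper bound.

**Theorem 4.** *Algorithm 2 satisfies $\mathcal R(T)=O(\sqrt{mdT})$ for all $T$ and all adversaries, with an absolute constant. On every instance,*
$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{\log T}\le\min_{\mathcal G}\sum_{G\in\mathcal G}\Gamma_{|G|}\,c_G(\mathcal D)\le\min\Big\{\Gamma_N\,c(\mathcal D),\ \sum_{i\notin a^*}\frac{\Delta_i}{K_i}\Big\},$$
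*where $\mathcal G$ ranges over partitions of $[d]\setminus a^*$. On $\mathcal D^\Delta$ with $m\ge2$, the left side is at most $(1+o(1))\Gamma_N/(4\Delta)$ as $\Delta\to0$.*

The last statement shows that the constant in Theorem 3(2) is sharp. Let $c_{\rm rob}(\mathcal D)$ be the infimum of $\limsup_T\mathcal R(T)/\log T$ over robust policies.

**Corollary 5.** *If $m=1$ or the base-arms are independent, then $c_{\rm rob}(\mathcal D)=c(\mathcal D)=\sum_{i\notin a^*}\Delta_i/K_i$, and Algorithm 2 attains this value. Uniformly in $m\ge2$, as $N\to\infty$,*
$$\Big(\frac12-o(1)\Big)\log N\le\sup_{\mathcal D:\,c(\mathcal D)>0}\frac{c_{\rm rob}(\mathcal D)}{c(\mathcal D)}\le(1+o(1))\log N.$$

*Proof.* The display follows from Theorems 3 and 4. For the first claim, let $Q$ be the product of the marginals of $\mathcal D$ with only the $i$-th one changed. In either case this gives $I_i(\nu)\le K_i\sum_{a\ni i}\nu_a$. Since $\Delta_a\ge\sum_{i\in a\setminus a^*}\Delta_i$, we obtain $c(\mathcal D)\ge\sum_i\Delta_i/K_i$. Theorems 2 and 4 give $c\le c_{\rm rob}\le\sum_i\Delta_i/K_i$. ∎

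## 4 Regret Lower Bounds

This section proves Theorem 3. Let $b_i(\xi)$ be the $i$-th binary digit of $\xi$, and let $\chi_i=1-2b_i(\xi)$. Under $\mathcal D^\Delta$, the $\chi_i$ are independent uniform signs.

For $u\in[0,1]$, let $Q^{i,u}$ have density $1+u\chi_i$ with respect to $\mathcal D^\Delta$. Under this law, digit arm $i$ has mean $\frac12-\frac u2$ and the hub has mean at least $\frac12-\frac u4$. All other means are unchanged.

### 4.1 Coefficient of the Hard Instance

The *hub action* consists of the hub and $m-1$ optimal base-arms, and it has gap $\Delta$. The $i$-th *pair action* consists of the hub, digit arm $i$ and $m-2$ optimal base-arms, and it has gap $2\Delta$. This is where $m\ge2$ is used.

Let $\delta=\sqrt\Delta$. Allocate $1/(2(1-\delta)^2\Delta^2)$ to the hub action and $1/(\delta\Delta)$ to each pair action. Suppose that digit arm $i$ has mean at most $\frac12-\Delta$ under $Q$. Let $\eta$ be the $Q$-probability that its loss differs from the $i$-th digit of the hub's loss.

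- If $\eta\ge\delta\Delta$, the divergence on the $i$-th pair action is at least $-\log(1-\eta)\ge\delta\Delta$.
- Otherwise, the $i$-th digit of the hub's loss has mean at most $\frac12-(1-\delta)\Delta$. By Pinsker's inequality, the divergence on the hub action is at least $2(1-\delta)^2\Delta^2$.

If instead the hub has mean at most $\frac12-\Delta$, the divergence on the hub action is at least $2\Delta^2$. The allocation is therefore feasible, and
$$c(\mathcal D^\Delta)\le\frac1{2(1-\sqrt\Delta)^2\Delta}+\frac{2n}{\sqrt\Delta}.$$

Conversely, the alternative $Q^{1,2\Delta}$ has divergence at most $-\frac12\log(1-4\Delta^2)$ on every action, and every suboptimal action has gap at least $\Delta$. Thus $c(\mathcal D^\Delta)\ge(1-o(1))/(2\Delta)$. This proves part 1.

### 4.2 Hiding a Tilt among the Digits

Say that round $t$ *explores* if $a_t\ne a^*$. In other rounds the feedback is constant. Let $\mathcal F_t$ be generated by the actions up to round $t$ and the values of $\xi$ in the exploring rounds among them. Put
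$$\alpha_t=\mathbb P[a_t\ne a^*\mid\mathcal F_{t-1}].$$
As a function of the history, $\alpha_t$ depends only on the policy.

The next lemma is a truncated second-moment argument, as used in signal detection (Ingster and Suslina, 2003), adapted to sequential sampling.

**Lemma 6.** *Let $n\ge2$, $\epsilon\in(0,1)$ and $\beta=2(1-\epsilon)\log n$. For $t\le\bar t$, let $u_t\in[0,\epsilon/4]$ be $\mathcal F_{t-1}$-measurable with $\sum_t\alpha_tu_t^2\le\beta$. Let $\mathbb P_i$ be the law on $\mathcal F_{\bar t}$ when $\ell_t\sim Q^{i,u_t}$, and let $\mathbb P_0$ be the law under $\mathcal D^\Delta$. Then*
$$\mathrm{TV}\Big(\mathbb P_0,\frac1n\sum_{i=1}^n\mathbb P_i\Big)^2\le n^{-\epsilon/2}+\frac{256}{\epsilon^2\log n}.$$

*Proof.* The likelihood ratio $L_i=d\mathbb P_i/d\mathbb P_0$ is the product of $1+u_t\chi_{t,i}$ over exploring rounds. Since the signs are independent, $\mathbb E_0[L_iL_j]=1$ for $i\ne j$.

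Under $\mathbb P_i$, the $t$-th increment of $\log L_i$ has conditional mean
$$\alpha_t\sum_{j\ge1}\frac{u_t^{2j}}{2j(2j-1)}\le\frac{\alpha_tu_t^2(1+u_t^2)}2$$
and conditional second moment at most $4\alpha_tu_t^2$. The conditional means thus sum to at most $(1-3\epsilon/4)\log n$. With $h=n^{1-\epsilon/2}$, Chebyshev's inequality gives
$$\mathbb P_i[L_i>h]\le\frac{4\beta}{(\frac\epsilon4\log n)^2}\le\frac{128}{\epsilon^2\log n}.$$

Let $W=\frac1n\sum_iL_i\mathbb 1[L_i\le h]$. Then $\mathbb E_0W\ge1-128/(\epsilon^2\log n)$ and $\mathbb E_0W^2\le1+h/n$. The total variation distance equals $\mathbb E_0(1-\frac1n\sum_iL_i)_+$, which is at most $\sqrt{\mathbb E_0(1-W)^2}$. Expanding the square proves the claim. ∎

### 4.3 Proof of Theorem 3(2)

The adversary tilts one digit, and it tilts more strongly when the policy is less likely to explore.

Fix $\epsilon\in(0,1/7)$. Take $n$ so large that the distance in Lemma 6 is at most $\epsilon^2$. Then take $\Delta$ so small that $\beta\sqrt\Delta\le\epsilon^2/4$. Define the predictable sequences
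$$q_t=\alpha_t+\frac{\Delta^{-3/2}}t,\qquad v_t=\sum_{s\le t}\frac1{q_s},\qquad v_0=0.$$
For a large parameter $v$, put
$$\theta=\sqrt{\beta/v},\qquad t_*=\frac{\sqrt{\beta v}}{2\Delta},\qquad\bar t=\lceil t_*/\epsilon\rceil,\qquad\tau(v)=\max\{t\le\bar t:v_t\le v\}.$$

Let $u_t=(\theta/q_t)\mathbb 1[t\le\tau]$, which is predictable. For large $v$ we have $\theta\bar t\le\beta/(\epsilon\Delta)$. Hence, for all $t\le\bar t$,
$$\theta/q_t\le\theta\bar t\,\Delta^{3/2}\le\epsilon/4.\tag{3}$$
Also $\sum_t\alpha_tu_t^2\le\theta^2v_\tau\le\beta$, so Lemma 6 applies.

**Step 1: robustness forces $\tau$ to be large.** Consider the adversary that draws $\ell_t\sim Q^{i,u_t}$ for $t\le\tau$ and gives zero losses afterwards. The history up to $\tau$ has the same law as under $\mathbb P_i$. Let $a'$ be $a^*$ with one base-arm replaced by digit arm $i$.

For $t\le\tau$, the conditional mean of $\langle\ell_t,a^*-a'\rangle$ is $u_t/2-\Delta$. The conditional mean of $\langle\ell_t,a_t-a^*\rangle$ is at least $-\alpha_tu_t\ge-\theta$. Therefore
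$$\mathcal R(\bar t)\ge\mathbb E_i[\theta v_\tau/2-\Delta\tau]-\theta\bar t.$$

If $\tau<\bar t$, then $v_{\tau+1}>v$, and (3) gives $\theta v_\tau/2\ge\theta v/2-1=\Delta t_*-1$. By Markov's inequality, $\mathbb P_i[\tau=\bar t]\le\epsilon\,\mathbb E_i\tau/t_*$. It follows that
$$\mathcal R(\bar t)\ge\Delta t_*-(1+\epsilon)\Delta\,\mathbb E_i\tau-1-\theta\bar t.$$

As $v\to\infty$, the term $\theta\bar t$ stays bounded, and robustness gives $\mathcal R(\bar t)\le o(t_*)$. Hence $\mathbb E_i\tau\ge(1-\epsilon-o(1))t_*$ for each $i$. Average over $i$ and apply Lemma 6 to $\tau\in[0,\bar t]$. For all $v$ beyond some $v^\circ$, this gives
$$\mathbb E_0\tau(v)\ge(1-3\epsilon)\frac{\sqrt{\beta v}}{2\Delta}.\tag{4}$$

**Step 2: a large $\tau$ forces exploration.** Fix $T$. Let $y$ be the piecewise linear function with $y(v_t)=t$ for $0\le t\le T$, constant after $v_T$. Its slope on $(v_{t-1},v_t)$ is $q_t$. Hardy's inequality (Appendix A) gives
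$$\sum_{t\le T}q_t=\int_0^\infty y'(v)^2\,dv\ge\frac14\int_0^\infty\frac{y(v)^2}{v^2}\,dv.$$

There is a constant $c'>0$ such that $\bar t\le T$ whenever $v\le c'T^2$, and then $y(v)\ge\tau(v)$. By Jensen's inequality and (4),
$$\mathbb E_0\sum_{t\le T}q_t\ge\frac{(1-3\epsilon)^2\beta}{16\Delta^2}\int_{v^\circ}^{c'T^2}\frac{dv}v\ge\frac{(1-7\epsilon)\log n}{4\Delta^2}\log T-O(1).$$

On $\mathcal D^\Delta$ we have $\mathcal R(T)\ge\Delta\,\mathbb E_0\sum_{t\le T}\alpha_t$. Thus
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge\frac{(1-7\epsilon)\log n}{4\Delta}-\frac1{\sqrt\Delta}.$$
Part 2 follows after rescaling $\epsilon$, enlarging $N_0$ and decreasing $\Delta_0$. ∎

### 4.4 Proof of Theorem 3(3)

Fix $t$. Let environment $i$ use $\mathcal D^\Delta$ up to round $t$ and $Q^{i,4\Delta}$ in the window $(t,3t]$. This environment is oblivious. Let $S$ be the number of exploring rounds in the window.

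In the window, digit arm $i$ is better than the base-arms of $a^*$ by $\Delta$, and no other base-arm is better than them. The regret at time $3t$ against $a'$ from Step 1 is therefore at least $\Delta t-\Delta\mathbb E_iS$. So $\mathbb E_iS\ge t-o(t)$. Since $S\le2t$, we get $\mathbb P_i[S>b]\ge\frac12-o(1)$ for every fixed $b$.

Take $b=\lfloor\log(1+n/4)/(16\Delta^2)\rfloor$. The event $\{S>b\}$ is determined by the first $t$ rounds, the policy's randomness, and the values of $\xi$ in the first $b$ exploring rounds of the window. We may draw these $b$ values in advance. For uniform $i$, their law has $\chi^2$-divergence
$$\frac{(1+16\Delta^2)^b-1}n\le\frac14$$
from their law under $\mathcal D^\Delta$. The total variation distance is thus at most $\frac14$, and $\mathbb P_0[S>b]\ge\frac14-o(1)$.

Under $\mathcal D^\Delta$, each window $(3^j,3^{j+1}]$ therefore contributes regret at least $(\frac14-o(1))\Delta(b+1)$. Summing over windows and using $64\log3<71$ proves part 3. ∎

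## 5 Regret Analysis

We first analyze the shared stake in Section 5.1. Sections 5.2–5.4 decompose and bound the regret of Algorithm 2, and Section 5.5 proves Theorem 4.

### 5.1 General Tools for Analysis

The derivative $\mathrm{Ein}'(z)=\int_0^1e^{-\theta z}d\theta=(1-e^{-z})/z$ is decreasing, so $\mathrm{Ein}$ is concave. The inequality $(1-e^{-z})(1+z)\ge z$ shows that $\mathrm{Ein}(z)-\log(1+z)$ is minimized at zero. Hence
$$\log(1+z)\le\mathrm{Ein}(z)\le z\quad(z>-1),\qquad\mathrm{Ein}(y)\le1+\log y\quad(y\ge1).\tag{5}$$

**Lemma 7.** *For every plan $P$ there is a constant $C(P)$ with the following property. If $P$ is good for $\mathcal D$, then each group $G$ has a function $V_G$ of its wealths and stake such that, throughout a betting phase,*
$$\log s_G-C(P)\le V_G\le\log\max_{i\in G}x_i+C(P).$$
*Moreover, each test of $G$ increases $V_G$ by at least $\rho_G/\Gamma_{|G|}$ in conditional expectation.*

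*Proof.* For $G=\{i\}$, take $V_G=\log x_i$. Now let $r=|G|\ge2$, drop the subscripts $G$ and $r$, and put $\gamma=\rho/\kappa$. For $\theta\in[0,1]$ and $y>0$, define
$$w_i(\theta)=\omega\exp\Big(\frac{\mathbb E\,\mathrm{Ein}(\theta Z_i)}\gamma\Big),\qquad F_i(y)=\int_0^1\frac{1-e^{-\theta y}}\theta\,w_i(\theta)\,d\theta,$$
$$\pi_i(y)=yF_i'(y)=y\int_0^1e^{-\theta y}w_i(\theta)\,d\theta.$$

These functions have two useful properties. First, concavity and goodness give $\mathbb E\,\mathrm{Ein}(\theta Z_i)\ge\theta\rho$, so $w_i(\theta)\ge\omega e^{\kappa\theta}$. Since $ye^{-y}\ge\frac14$ on $[1,2]$,
$$\pi_i(y)\ge\frac{\omega(e^\kappa-1)}{4\kappa}=1\qquad(1\le y\le2).\tag{6}$$
Second, $\gamma w_i'(\theta)=w_i(\theta)\,\mathbb E[1-e^{-\theta Z_i}]/\theta$. Integration by parts gives, for $y\ge2$,
$$\mathbb EF_i(y+Z_i)-F_i(y)=\gamma\int_0^1e^{-\theta y}w_i'(\theta)\,d\theta\ge\gamma(\pi_i(y)-\omega).\tag{7}$$

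Write $\sigma=\log s$ and define
$$U(x,\sigma)=\sigma+\sum_{i\in G}F_i(x_ie^{-\sigma}),\qquad V=U-\gamma\,\partial_\sigma U.$$
Note that $\partial_\sigma U=1-\sum_i\pi_i(x_ie^{-\sigma})$. A test first changes $x$ to $x'$ and then changes $\sigma$ to $\sigma'$.

*Change of wealth.* Before the test, $x_i/s\ge2$. Each $F_i$ is increasing, so raising a wealth to $2d$ only helps. By (7),
$$\mathbb EU(x',\sigma)\ge U(x,\sigma)+\gamma\sum_i\big(\pi_i(x_i/s)-\omega\big)=V(x,\sigma)+\gamma(1-r\omega).\tag{8}$$

*Change of stake.* Fix $x'$. Let $\psi=U(x',\cdot)$ and $\bar\sigma=\log(\frac12\min_ix_i')$, so that $\sigma'=\min\{\sigma+\gamma\zeta,\bar\sigma\}$. Since $x_i'\ge x_i-s\ge s$, we have $\sigma\le\bar\sigma+\log2$. Applying (6) to the smallest wealth shows that $\psi'\le0$ on $[\bar\sigma,\bar\sigma+\log2]$.

If $\sigma\ge\bar\sigma$, then $\sigma'=\bar\sigma$ and $\psi(\sigma')-\gamma\psi'(\sigma')\ge\psi(\sigma)$. If $\sigma<\bar\sigma$, then
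$$\mathbb E\psi(\sigma')-\psi(\sigma)=\int_\sigma^{\bar\sigma}\psi'(v)e^{-(v-\sigma)/\gamma}\,dv=\gamma\,\mathbb E\big[\psi'(\sigma')\mathbb 1[\sigma'<\bar\sigma]\big]\ge\gamma\,\mathbb E\psi'(\sigma').$$
In both cases $\mathbb E[V(x',\sigma')\mid x']\ge U(x',\sigma)$. With (8), the expected increase of $V$ is at least $\gamma(1-r\omega)=\rho/\Gamma_r$.

*Size of $V$.* The functions $w_i$ and $|w_i'|$ are bounded in terms of $P$ alone, and $0\le\pi_i\le\max w_i$. So $|V-U|$ is bounded in terms of $P$. For $y\ge1$, (5) gives
$$0\le F_i(y)\le\omega(1+\log y)+\max|w_i'|.$$
Since $r\omega<1$, both bounds on $V$ follow. ∎

### 5.2 Regret Decomposition

Fix a comparator $a'$ and a horizon $T$. Let $K$ be the last epoch that starts by round $T$, with $K=k_0-1$ if there is none. In a round of the betting phase of epoch $k$, write
$$\langle\ell_t,a_t-a'\rangle=\langle\ell_t,\hat a_k-a'\rangle+\langle\ell_t,a_t-\hat a_k\rangle .$$
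We call the expected sums of these two parts up to round $T$ the *candidate term* and the *test term*. The remaining regret comes from FTPL rounds and sweeps.

### 5.3 Candidate Term

**Lemma 8.** *Against every adversary, the candidate term is at most*
$$O(m)\sum_kk^7\,\mathbb P[\text{phase }k\text{ begins by round }T\text{ and }\hat a_k\ne a'].$$

*Proof.* Consider the part of phase $k$ up to round $T$, and let $B=B(P)\le\log k$. Put $X_k^+=e^kX_k$ if the phase has succeeded by round $T$, and $X_k^+=0$ otherwise. Let $r_k=|a'\setminus\hat a_k|$, with $r_k=0$ if the phase has not begun.

Match each $i\in a'\setminus\hat a_k$ with a distinct $j(i)\in\hat a_k\setminus a'$. Then
$$\langle\ell_t,\hat a_k-a'\rangle=\sum_i\big(\ell_{t,j(i)}-g_i(\ell_t)\big)-\sum_i\big(\ell_{t,i}-g_i(\ell_t)\big).$$
For each $i$, the first summand totals at most $k+B+Bk^6$ over the phase, by the two failure rules.

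Let $\delta_{t,i}=s_Gz_{i,a_t}(\ell_t)$ if the group $G$ of $i$ is tested in round $t$, and $\delta_{t,i}=0$ otherwise. Given the past and $\ell_t$, its mean is $\sum_ap_{G,a}z_{i,a}(\ell_t)$. By (2), replacing $\ell_{t,i}-g_i(\ell_t)$ with $\delta_{t,i}/\lambda_i$ can only increase the expected sum. All these variables are bounded for fixed $T$.

The floor $2d$ adds at most $2d$ to $x_i$ at the start and at each test. The final wealth is at least $\lambda_iX_k^+$. Hence
$$-\sum_t\delta_{t,i}/\lambda_i\le X_k-X_k^++2dB(1+k^6).$$
The candidate term is therefore at most $\mathbb E\sum_kr_k(X_k-X_k^++O(k^7))$.

Either $X_k=1$, or $X_k=X_{k-1}^+$ and $r_k=r_{k-1}$. In both cases $r_kX_k\le r_{k-1}X_{k-1}^++r_k$. The credits telescope, and what remains is $\mathbb E\sum_kr_kO(k^7)$. ∎

### 5.4 Test Term

**Lemma 9.** *Let $B=B(P)\le\log k$ and $X\ge1$. Then $\mathrm{Bet}(P,X,k)$ ends almost surely. If $P$ is good for $\mathcal D$, the expected number of tests of $G$ is at most*
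$$\frac{\Gamma_{|G|}}{\rho_G}(k+13\log k).$$
*If all margins are at least $1/\log k$, the phase fails with probability $O(k^{-5}\log k)$.*

*Proof.* Let $\tau$ be the length of the phase. While it runs, some wealth is below $Be^kX$, and so is the stake of its group. Each round is thus a test with probability at least $1/(Be^kX)$. There are at most $k^6$ tests, so $\mathbb E\tau\le Bk^6e^kX$.

Initially $x_i\le3BX$, and the conditional expected increase of $x_i$ per round is at most $2B$. Hence at every time $\tau\wedge t$,
$$\mathbb E\max_ix_i\le3B^3k^6e^kX\le k^{10}e^kX.$$
By Lemma 7 and Jensen's inequality, $\mathbb EV_G\le\log X+k+11\log k$ at that time. Initially $s_G\ge X/(2B)$, so $V_G\ge\log X-2\log k$.

The function $V_G$ changes only at tests of $G$. Summing its conditional increments and letting $t\to\infty$ gives the bound on the number of tests.

The expected total number of tests is thus $O(k\log k)$, so it reaches $k^6$ with probability $O(k^{-5}\log k)$. Each $M_{ij}$ is a random walk whose steps are bounded by $\log k$ and have mean at least $1/\log k$. By Hoeffding's lemma, $\exp(-2M_{ij}/\log^3k)$ is a supermartingale. So the probability that some $M_{ij}$ ever falls below $-k$ is at most $d^2e^{-2k/\log^3k}$. ∎

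### 5.5 Proof of Theorem 4

**Adversarial setting.** The losses given to FTPL, padded with zeros to length $T$, come from a randomized adaptive adversary. By (F1), these rounds contribute $O(\sqrt{mdT})$.

The sweeps and tests of epoch $k$ contribute $O(mk^6)$. Only epochs with $k^{16}\le T$ start. With Lemma 8, the regret outside FTPL rounds is
$$O\Big(m\sum_{k\le T^{1/16}}k^7\Big)=O(m\sqrt T)\le O(\sqrt{mdT}).$$

**Stochastic setting.** Take $a'=a^*$, and let $C^*$ be the infimum of the costs of good plans. We show that $\limsup_T\mathcal R(T)/\log T\le C^*$. From here on, constants may depend on $\mathcal D$ and on a fixed $\epsilon>0$.

*Step 1: choice of the plan.* Call epoch $k$ *accurate* if, for all plans among $P_1,\dots,P_k$ with $B(P)\le\log k$, all estimates are within $1/\log k$ of the truth. By Hoeffding's inequality, given the past, the epoch is inaccurate with probability at most
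$$2k(d^2+1)\exp\big(-\sqrt k/(2\log^4k)\big),$$
which decays faster than any power of $k$.

The dense sequence contains a good plan of cost below $C^*+\epsilon$. For large $k$, an accurate epoch keeps this plan. It then chooses a plan whose true margins are at least $1/\log k$ and whose true cost is at most $C^*+2\epsilon$.

An accurate epoch never chooses a candidate other than $a^*$. By Lemma 8, the candidate term is $O(1)$.

Under a good plan, each test has nonnegative expected regret, so we may count the tests of the whole phase even if it ends after round $T$. By Lemma 9, the sweeps and tests of epoch $k$ contribute at most $(C^*+3\epsilon)k$ given the past, for large $k$. The event $\{K\ge k\}$ is determined before epoch $k$ starts. So all sweeps and tests contribute at most
$$(C^*+3\epsilon)\,\mathbb E\sum_{k\le K}k+O(1).\tag{9}$$

*Step 2: the number of epochs.* Let $J$ be the last epoch that is inaccurate or has no successful phase, with $J=k_0-1$ if there is none. By Step 1 and Lemma 9, $\mathbb EJ^2<\infty$.

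Let $Y=\max\{1,X_{K-1}^+\}$, with $Y=1$ if epoch $K-1$ has no phase. The credit is never reset after epoch $J+1$, so
$$\sum_{k<K}k\le\log Y+J^2.\tag{10}$$

In each phase, let $i$ be the first base-arm outside the candidate. In a successful phase, $X_k^+-X_k$ is at most the sum over its rounds of $B(\max\{\delta_{t,i},0\}+4d)$. Each summand has conditional mean at most $5B^2\le5\log^2T$. Hence $\mathbb EY\le1+5T\log^2T$.

By (10) and Jensen's inequality, $\mathbb E\sum_{k<K}k\le\log T+O(\log\log T)$. In particular $\mathbb EK=O(\sqrt{\log T})$. So (9) is at most $(C^*+3\epsilon+o(1))\log T$.

*Step 3: FTPL rounds.* We may generate the losses from two independent i.i.d. sequences, one for FTPL rounds and one for all other rounds. The number of FTPL rounds up to $T$ is then independent of the run of FTPL, and it is at most $(K+1)^{16}$. By (F2) and Jensen's inequality, these rounds contribute $O(\log\log T)$.

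Letting $\epsilon\to0$ proves the bound $C^*$. For any partition $\mathcal G$, Lemma 1 and (5) give good plans with cost at most $\sum_G\Gamma_{|G|}c_G(\mathcal D)$ plus an arbitrarily small amount. The partition into one group and the partition into singletons, with (1), give the two stated bounds.

**The instance $\mathcal D^\Delta$.** Fix $N$ and let $\Delta$ be small. Use one group. Give probability $9\Delta$ to each pair action and $p_0=1-9n\Delta$ to the hub action. For every member, take $\lambda=8\Delta$ and the constant function $g=\frac12-\Delta+\Delta^2>\mu^*$.

For digit arm $i$, let $f_i:[0,1]\to[0,1]$ be continuous with $\int|f_i-b_i|\le\Delta^2$. Define
$$z_{i,\rm hub}=\frac{\lambda}{p_0}\big(f_i(\ell_{\rm hub})-g\big),\qquad z_{i,\text{pair }i}=\frac89\big(\ell_i-f_i(\ell_{\rm hub})\big),$$
and let $z_{i,a}=0$ for other actions. For the hub itself, use only the first function, with the identity in place of $f_i$. Then (2) holds with equality.

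The pair action contributes $O(\Delta^3)$ to $\mathbb E\,\mathrm{Ein}(Z_i)$. Since $\mathrm{Ein}(z)=z-z^2/4+O(|z|^3)$ near zero and $f_i(\xi)$ has variance at most $\frac14$,
$$\mathbb E\,\mathrm{Ein}(Z_i)\ge\lambda\Delta-\lambda^2/16-O(\Delta^3)=4\Delta^2-O(\Delta^3).$$
So the plan is good for some $\rho=4\Delta^2-O(\Delta^3)$. The expected gap of a test is $\Delta+O(\Delta^2)$, and the cost is $(1+O(\Delta))\Gamma_N/(4\Delta)$. ∎

## 6 Conclusion

We showed that the coefficient of $\log T$ in the known BOBW bounds for $m$-set semi-bandits can be reduced to within a factor $(1+o(1))\log(d-m)$ of the stochastic optimum, with no loss in the adversarial rate. For $m\ge2$ this factor is necessary in order. For $m=1$ and for independent base-arms, nothing is lost.

Two questions remain open. The constant in front of $\log(d-m)$ is $\frac12$ on our instance, but over all instances we only locate it between $\frac12$ and $1$. We also do not know whether a policy with the running time and finite-time guarantees of FTPL can exploit dependence to the same extent.

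## Appendix A. Technical Lemmas

We use four standard facts.

**Hardy's inequality** (Hardy et al., 1952, Theorem 327). If $y$ is absolutely continuous and $y(0)=0$, then $\int_0^\infty(y(v)/v)^2dv\le4\int_0^\infty y'(v)^2dv$.

**Variational formula** (Dupuis and Ellis, 1997, Lemma 1.4.3, after optimizing the scale of $f$). On a compact metric space,
$$\mathrm{KL}(P\|Q)=\sup_f\{\mathbb E_P\log f-\mathbb E_Q(f-1)\},$$
where $f$ ranges over positive continuous functions.

**Minimax theorem** (Fan, 1953). Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. If a real function $H(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yH=\sup_y\min_xH$.

**Change of measure** (Garivier et al., 2019, with the chain rule). Suppose two environments agree up to round $t$ and are i.i.d. from $\mathcal D$ and $Q$, respectively, in $(t,t']$. Let $T_a$ count the plays of $a$ in this window, and let $W\in[0,1]$ be a function of the actions up to $t'$. Then
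$$\sum_a\mathbb E_{\mathcal D}[T_a]\,\mathrm{KL}(\mathcal D_a\|Q_a)\ge\mathbb E_{\mathcal D}[W]\log\frac1{\mathbb E_QW}-\log2.\tag{11}$$

## Appendix B. Proof of Lemma 1

The functions $I_i$ are monotone and positively homogeneous. We can therefore choose $\nu$ with all entries positive, $\sum_a\nu_a\Delta_a<c$ and $I_i(\nu)>1$ for all $i\in G$. Put $|\nu|=\sum_a\nu_a$, $p=\nu/|\nu|$ and $\rho=1/|\nu|$, with $p_{a^*}=0$.

Fix $i\in G$. By the variational formula,
$$I_i(\nu)=\min_Q\sup_{f,h,\lambda}\Big\{\sum_a\nu_a\big(\mathbb E_{\mathcal D}\log f_a-\mathbb E_Q(f_a-1)\big)-\mathbb E_Qh+\lambda(\mathbb E_Q\ell_i-\mu^*)\Big\}.$$
Here $Q$ ranges over all laws on $[0,1]^d$, and $\lambda\ge0$. Each $f_a$ is a positive continuous function of the losses in $a$. The function $h$ is continuous in the losses in $a^*$ and satisfies $\mathbb E_{\mathcal D}h=0$.

The expression is affine and weakly continuous in $Q$, and concave in $(f,h,\lambda)$. By the minimax theorem, some $(f,h,\lambda)$ satisfies $\sum_a\nu_a\mathbb E_{\mathcal D}\log f_a-H>1$, where
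$$H=\max_\ell\Big\{\sum_a\nu_a(f_a(\ell)-1)+h(\ell)-\lambda(\ell_i-\mu^*)\Big\}.$$

Let $Q^0$ be $\mathcal D$ with the $i$-th loss replaced by zero. Averaging the expression in braces over $Q^0$ shows that $|\nu|+H>0$. Multiply $f$, $h$ and $\lambda$ by $|\nu|/(|\nu|+H)$. Since $|\nu|\log(1+H/|\nu|)\le H$, the rescaled objects satisfy
$$\sum_a\nu_a\mathbb E_{\mathcal D}\log f_a>1,\qquad\sum_a\nu_a(f_a-1)+h\le\lambda(\ell_i-\mu^*)\quad\text{for all }\ell.$$

Now multiply each $f_a$ by a constant slightly below one. The first inequality persists, and the second gains a uniform slack $2\epsilon>0$. With $\lambda'=\lambda+\epsilon$ and $g_i=\mu^*+(h+\epsilon)/\lambda'$, we obtain
$$\sum_a\nu_a(f_a-1)\le\lambda'(\ell_i-g_i),\qquad\mathbb Eg_i>\mu^*.$$
Take $z_{i,a}=f_a-1$, $z_{i,a^*}=0$ and $\lambda_i=\lambda'/|\nu|$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Lower Bound

If $\mu^*=0$, then $I_i(\nu)=\infty$ for every strictly positive $\nu$, so $c(\mathcal D)=0$. Assume $\mu^*>0$.

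Fix $i\notin a^*$ and a law $Q$ with $Q_{a^*}=\mathcal D_{a^*}$, with $\mathbb E_Q\ell_i=\mu^*-\delta$ for some $\delta>0$, and with all $\mathrm{KL}(\mathcal D_a\|Q_a)$ finite. Let $T_a(T)$ count the plays of $a$ up to round $T$. We claim that
$$\liminf_{T\to\infty}\frac1{\log T}\sum_a\mathbb E_{\mathcal D}[T_a(T)]\,\mathrm{KL}(\mathcal D_a\|Q_a)\ge1.\tag{12}$$

We apply (11) with $W$ equal to the fraction of the window in which $a^*$ is played. For a consistent policy, use the window $(0,T]$. Then $\mathbb E_{\mathcal D}W\to1$ and $\mathbb E_QW\le T^{-1+o(1)}$, which gives (12).

For a robust policy, use the window $(t,Mt]$ with a large integer $M$. Again $\mathbb E_{\mathcal D}W\to1$. In the environment that switches to $Q$ after round $t$, the regret against a $Q$-optimal action is at least $\delta(M-1)t\,\mathbb E_QW-mt$. So for large $t$,
$$\mathbb E_QW\le\frac{m+1}{\delta(M-1)}.$$
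Summing (11) over $t=M^j$ and letting $M\to\infty$ gives (12).

Suppose $\liminf_T\mathcal R(T)/\log T$ is finite. Choose a subsequence attaining it along which $\mathbb E[T_a(T)]/\log T\to\nu_a$ for all $a\ne a^*$. Let $Q$ be feasible in the definition of $I_i$, and let $Q^0$ be as in Appendix B. For small $\epsilon$, (12) applies to
$$(1-\epsilon-\epsilon^2)Q+\epsilon Q^0+\epsilon^2\mathcal D.$$
The divergences of this mixture are finite and exceed those of $Q$ by at most $-\log(1-\epsilon-\epsilon^2)$. Letting $\epsilon\to0$ gives $I_i(\nu)\ge1$. The limit $\sum_a\nu_a\Delta_a$ is therefore at least $c(\mathcal D)$. ∎

### C.2 Attainability

Take $p$, $\rho$ and the certificates from Lemma 1 with $G=[d]\setminus a^*$, and fix $M>0$. Consider the following policy.

In round $t$, make a test with $a\sim p$ if fewer than $(\log t)/\rho$ tests have been made. Otherwise play $a^*$ and update $M_{ij}$ as in Algorithm 1. Let $S_i(r)$ be the sum of $\log(1+z_{i,a}(\ell))$ over the first $r$ tests. If ever $S_i(r)<\rho r-M$ or $M_{ij}<-M$, switch permanently to the CUCB policy of Chen et al. (2013), which has $O(\log T)$ regret in every i.i.d. environment.

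Under $\mathcal D$, the random walks $S_i(r)-\rho r$ and $M_{ij}$ have positive drift. The probability of ever switching thus tends to zero as $M\to\infty$. Since $\sum_ap_a\Delta_a/\rho<c$, the coefficient of $\log T$ is at most $c$ for large $M$.

It remains to check consistency. Under any law $Q$, the tests and CUCB contribute $O(\log T)$. If $a^*$ is not optimal under $Q$, choose $i\notin a^*$ and $j\in a^*$ with $\mathbb E_Q\ell_i<\mathbb E_Q\ell_j$.

- If $\mathbb E_Qg_i<\mathbb E_Q\ell_j$, then $M_{ij}$ has negative drift. The expected number of non-test rounds before the switch is finite.
- Otherwise (2) gives $\mathbb E_QZ_i<0$, so $\mathbb E_Qe^{S_i(r)}\le1$. The test schedule is deterministic, and reaching a non-test round $t$ without switching requires $S_i(r)\ge\log t-M$ for the current $r$. This has probability at most $e^M/t$.

In both cases the regret is $O(\log T)$. ∎
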